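# Streaming $k$-median with Exactly $k$ Centers from a Linear Number of Approximate Nearest Neighbour Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-median clustering of a stream whose metric can be inspected only through a $c$-approximate nearest neighbour (ANN) oracle. In this model, Ullah, Lang, Arora and Braverman compute a bicriterion solution with $O(k\log(n/k))$ centers. Their cost guarantee is at least quadratic in $c$, and reducing the solution to $k$ centers takes time quadratic in its size. We give an algorithm that returns $k$ centers of cost $O(c)$ times the optimum, with high probability. For constant $c$ and every $k$, it stores $O(k+\log n)$ points and makes $O(1)$ oracle calls per arrival in the worst case. It makes $O(n)$ calls in total, including those that select the centers. We also show that no algorithm making $o(k^2)$ calls has a factor below $c$.

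## 1 Introduction

A streaming algorithm reads its input once and keeps only a small summary of it. For clustering, the summary is usually a weighted subset of the points, and most of the running time goes into finding, for each new point, a nearby point of the summary. Many spaces admit data structures that solve this search problem approximately and much faster than a linear scan.

Ullah et al. (2023) made this into a model of computation in which the algorithm sees the metric only through a blackbox $c$-approximate nearest neighbour oracle. Their main theorem maintains $O(k\log(n/k))$ centers whose cost is within a constant of the best $k$-median cost. To obtain $k$ centers they leave the oracle aside and run a quadratic-time algorithm on the summary. When $k$ is well above $\sqrt n$, this last step needs far more distance evaluations than the whole stream did. Two questions remain. *Do $O(n)$ oracle calls suffice to find $k$ good centers, for every $k$? How does the best approximation factor then depend on $c$?*

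We answer both questions. Our contributions are the following.

1. We reduce weighted $k$-median, with no extra centers, to a linear number of ANN calls plus a polylogarithmic term. The approximation factor is $O(c)$. There is no dependence on the aspect ratio, and the oracle need not support deletions.
2. We carry out the reduction on a stream with $O(1)$ calls per arrival. For constant $c$, the oracle holds $O(k+\log n)$ points instead of $O(k\log(n/k))$.
3. We show that any factor below $c$ requires $\Omega(k^2)$ calls. Thus $\Theta(c)$ is the optimal factor for reductions with a linear number of calls.

### 1.1 Prior Work

Streaming $k$-median in general metrics began with Guha et al. (2000). Using the online facility location algorithm of Meyerson (2001), Charikar et al. (2003) reached a constant factor with $O(k\log^2 n)$ stored points, and Braverman et al. (2011) reduced this to $O(k\log n)$. Lang (2017) showed that $O(k)$ points suffice for randomly ordered streams. For points on a Euclidean grid, Cohen-Addad et al. (2025) obtain coresets in a number of words independent of $n$, with fast amortized updates. Their method works with coordinates and does not apply to a blackbox metric.

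With distance queries alone, a constant factor requires $\Omega(nk)$ time (Mettu and Plaxton, 2004). Facility location, which has no hard limit on the number of centers, was reduced to nearest neighbour search by Goel et al. (2001), and in a dynamic setting by Bhattacharya et al. (2024). Offline $k$-median has almost-linear algorithms in spaces with sparse spanners or locality-sensitive hashing (Thorup, 2004; Dupré la Tour and Saulpic, 2024; Jiang et al., 2025). In doubling metrics it has an $n\operatorname{polylog}n$-time approximation scheme (Cohen-Addad et al., 2021). These algorithms use more of the geometry than an ANN oracle reveals.

The closest work is that of Ullah et al. (2023). The constants in their Theorem 4 make both the approximation factor and the number of centers at least quadratic in $c$. Their Corollary 2 spends $O(k^2\log^2(n/k))$ further time to extract $k$ centers. We know of no earlier constant-factor reduction that uses a linear number of ANN calls for all $k$.

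Several of our tools have earlier sources. Random transfers of weight between two points come from pivotal sampling and dependent rounding (Deville and Tillé, 1998; Srinivasan, 2001), and Grafström et al. (2012) apply them to nearest neighbours. Lang (2017) shrinks a weighted set along its nearest neighbour graph. Our random ranks are those of priority sampling (Duffield et al., 2007), and we analyze them with a waiting-time argument in the style of Meyerson. Bhattacharya et al. (2025) remove $t$ centers by looking only at $O(t)$ cheap candidates, an idea that we iterate.

### 1.2 Overview of results

Let $q(m)$, $u(m)$ and $s(m)$ be the query time, insertion time and space of the oracle on $m$ points. All hidden constants in the theorems are absolute.

**Theorem 1** ($k$-median clustering). *Given a $c$-ANN oracle and $\delta\in(0,1/2)$, there is a one-pass algorithm with the following properties, where $m=O(c^2(k+\log(1/\delta)))$.*

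1. *It uses $O(s(m))$ space. Each arrival takes $O(1)$ oracle calls and $O(u(m)+q(m))$ time in the worst case.*
2. *After any fixed prefix $P$, it returns on request $k$ centers of cost $O(c)\cdot\mathsf{OPT}(P)$, with probability at least $1-\delta$.*
3. *A request takes $O(\min\{m,|P|\})+\operatorname{poly}(c\log(m/\delta))$ oracle calls and other operations.*

Take $c$ constant and $\delta=1/\operatorname{poly}(n)$, the regime of Theorem 1 of Ullah et al. Then $m=O(k+\log n)$, and the guarantee holds for all prefixes by a union bound. Reading the stream and reporting $k$ centers takes $O(n)$ calls.

Theorem 1 combines a streaming summary (Section 3) with an offline reduction (Section 4). Its dependence on $c$ cannot be improved in general.

**Theorem 2** (Lower bound). *Let $c>1$ and let $k+1$ divide $n$. Suppose that an algorithm, for every metric and every $c$-ANN oracle, finds $k$ centers of cost less than $c\cdot\mathsf{OPT}$ with probability at least $1/2$ whenever $\mathsf{OPT}>0$. Then it makes at least $k(k-3)/4$ queries in the worst case on inputs of $n$ points.*

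Conversely, $O(m^2)$ additional calls give a factor independent of $c$ (Corollary 1).

**Applications.** Table 1 lists the time needed to read the stream and output $k$ centers. In constant doubling dimension, which includes constant expansion, we obtain $O(n\log(k+\log n))$ time and $O(k+\log n)$ space for every $k$.

| ANN method | Geometry | Ullah et al., same oracle | Theorem 1 |
|---|---|---|---|
| Cole and Gottlieb (2006) | Constant doubling dimension | $O(n\log\tilde k+\tilde k^2)$ | $O(n\log m)$ |
| Hashing with exponent $\varrho$ | $\ell_1$ or $\ell_2$, dimension $D$ | $\tilde O(nD\tilde k^{\varrho}+D\tilde k^2)$ | $\tilde O(nDm^{\varrho})$ |
| Exhaustive search | Any metric | $O(n\tilde k)$ | $O(nm)$ |

Table 1: Total time for constant $c$, with $\tilde k=k(1+\log(n/k))$ and $m=k+\log n$. The hashing bounds are expected times.

## 2 Preliminaries and definitions

Let $(\mathcal X,d)$ be a finite metric space. A weighted set $Z$ is a family of *items*, each with a location in $\mathcal X$ and a weight $w_y>0$. Items may share a location, and stream points have weight one. Write
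$$Z(g)=\sum_{y\in Z}w_yg(y),\qquad \mathsf{COST}(Z,S)=Z(d(\cdot,S)),\qquad \mathsf{OPT}(Z)=\min_{S\subseteq\mathcal X,\ |S|\le k}\mathsf{COST}(Z,S).$$
A point or a real number occupies one word. Throughout, $C_0$ is a sufficiently large absolute constant.

**Definition 1** ($c$-ANN oracle). *An instance of the oracle stores a set $B$, initially empty, under insertions. On query $x$ it returns some $y\in B$ together with $d(x,y)$, where $d(x,y)\le c\cdot d(x,B)$. A* call *is an insertion or a query.*

We assume that $q,u,s$ are nondecreasing and $s(m)\ge m$. The cost of creating and discarding an instance is included in its insertions. An instance with one point gives an exact distance in two calls.

Our proofs allow arbitrary valid answers. The operations on each instance are fixed before it is created, so a randomized oracle only needs to work on fixed sequences. If each answer is wrong with probability $\delta'$, our failure probability grows by at most $\delta'$ times the number of queries.

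**Pointers and pairs.** Both algorithms use the following two routines. All proofs omitted from the main text are in the appendices.

**Lemma 1** (Pointers). *Given families $Y$ and $A$, with $O(|Y|+|A|)$ calls we can find for every $y\in Y$ a target $\pi(y)\in(Y\setminus\{y\})\cup A$ whose distance $\tilde d_y$ from $y$ is at most $c\cdot d(y,(Y\setminus\{y\})\cup A)$.*

**Lemma 2** (Pairs). *Let $Q\subseteq Y$, and suppose the items of $Q$ have at most $J$ distinct targets outside $Y$. A linear-time routine $\mathrm{Pair}(Q,Y)$ finds at least $(|Q|-J)/4$ disjoint pairs in $Y$. Each pair consists either of an item of $Q$ and its target, or of two items of $Q$ with the same target.*

**Exchanges.** The *stake* of a pair is the weight of its lighter item, with ties broken arbitrarily. To *exchange* on $2M$ disjoint pairs, group them in twos and toss one fair coin per group. The coin selects one pair of the group, in which the stake moves from the lighter item to the heavier. In the other pair, the stake moves from the heavier item to the lighter. Items of weight zero are deleted, so between $M$ and $2M$ items disappear.

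For any function $g$, an exchange changes $Z(g)$ by $\sum_{i\le M}\epsilon_i\gamma_i$. Here the $\epsilon_i$ are independent uniform signs, and
$$|\gamma_i|\le\sum_{\{y,z\}\text{ in group }i}\min\{w_y,w_z\}\,|g(y)-g(z)|.\tag{1}$$

**Small instances.** We use one known result as a subroutine.

**Fact 1** (Arya et al., 2004; Chrobak et al., 2006). *Weighted $k$-median on $\nu$ items, with centers restricted to the items, has a deterministic $10$-approximation that uses $O(\nu)$ words and $\operatorname{poly}(\nu)$ time and distance evaluations.*

The algorithm starts from the reverse greedy $O(\log\nu)$-approximation. It then performs single swaps while some swap lowers the cost by more than a $1/(2\nu)$ fraction.

## 3 Summarizing the Stream

Assigning each point to the neighbour returned by the oracle can already lose a factor $c$, and clustering the resulting summary with the oracle can lose another. Algorithm 1 avoids the first loss by using exchanges, which preserve every quantity $Z(g)$ in expectation.

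The difficulty is that variance accumulates over arbitrarily many exchanges. Two devices control it. First, a separate set $A$ of *anchors* keeps pointers short in regions where many points have already arrived. Second, each item $y$ records in a counter $v_y$ the variance of the exchanges it has taken part in, and it sits out when this counter is large.

The initial *rank* $\rho^0_x$ of a point $x$ is the largest power of $\sqrt2$ not exceeding $1/U_x$, where the $U_x$ are independent and uniform in $(0,1]$.

---

**Algorithm 1** Streaming summary

1. $L\leftarrow\ln(5/\delta)$, $b\leftarrow\lceil C_0c^2(k+L)\rceil$, $A\leftarrow\emptyset$, $Z\leftarrow\emptyset$.
2. For each batch of $b$ stream points, perform steps 3–5.
3. Add each point $x$ of the batch to $A$ with rank $\rho_x=\rho_x^0$. Add a separate copy to $Z$ with $w_x=1$ and $v_x=0$.
4. **If** $|A|=5b$:
   - Compute pointers within $A$. Let $Q$ be the $4b$ anchors of smallest key $\rho_y\tilde d_y$.
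   - Take $b$ pairs from $\mathrm{Pair}(Q,A)$, and delete the anchor of lower rank in each. If the ranks are equal, delete one by a fair coin and multiply the other's rank by $\sqrt2$.
5. **If** $|Z|>14b$:
   - Compute pointers from $Z$ into $Z\cup A$. Let $Q$ be $Z$ without the $b$ items of largest key $\max\{w_y\tilde d_y,\sqrt{v_y}\}$.
   - Take $2b$ pairs from $\mathrm{Pair}(Q,Q)$. For each pair $\{y,z\}$, add $(\min\{w_y,w_z\}\,d(y,z))^2$ to both $v_y$ and $v_z$.
   - Exchange on these pairs.

---

The *summary* of a prefix consists of $Z$ after the last processed batch, together with the unprocessed points at weight one.

**Theorem 3** (Summary). *Algorithm 1 can be run in $O(s(20b))$ space, with $O(1)$ calls and other operations per arrival. For every fixed prefix $P$, the summary $Z$ has at most $\min\{16b,|P|\}$ items. With probability at least $1-\delta$,*
$$\mathsf{OPT}(Z)\le2\,\mathsf{OPT}(P)\quad\text{and}\quad\mathsf{COST}(P,S)\le2\,\mathsf{COST}(Z,S)+6\,\mathsf{OPT}(P)\ \text{ for all nonempty }S\subseteq\mathcal X.$$

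Taking $S=Z$ shows that the summary is a bicriterion solution of cost at most $6\,\mathsf{OPT}(P)$, whatever $c$ is.

**Corollary 1.** *With $O(b^2)$ further calls and $\operatorname{poly}(b)$ time and space, we obtain $k$ centers of cost at most $86\,\mathsf{OPT}(P)$ with probability at least $1-\delta$.*

*Proof.* Compute all distances in $Z$ and apply Fact 1. Restricting the centers to items at most doubles the optimum, so the result has $\mathsf{COST}(Z,S)\le20\,\mathsf{OPT}(Z)$. Now apply Theorem 3. ∎

## 4 Extracting Exactly $k$ Centers

Suppose a weighted set has $k+t$ items, and call $t$ the *surplus*. One round of nearest neighbour queries removes a constant fraction of the surplus at cost $O(c)\cdot\mathsf{OPT}$. However, logarithmically many rounds are needed, and their costs add up.

With exchanges, the $\Theta(t)$ errors of a round largely cancel for any fixed solution. The final solution depends on the coins, so we need a union bound over solutions. To keep that bound small, we *freeze* all but $O(t)$ items, which makes them centers for good. Freezing can be a mistake. We insure against it with a *reserve* $R$ of cheap pairs, whose price $\Theta$ is covered by any wrongly frozen item.

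Algorithm 2 keeps active items $Y$ and frozen items $K$. Each active item $y$ has a value $\phi_y$ with
$$d(y,K)\le\phi_y\le c\cdot d(y,K),$$
initially $\infty$. When items are frozen, we insert them into a new oracle instance, query every remaining active item, and lower $\phi_y$ if the answer is smaller.

To *compute keys*, find pointers within $Y$. If $\phi_y<\tilde d_y$, redirect $y$ to a special target $\bot$ and set $\tilde d_y=\phi_y$. The key of $y$ is $w_y\tilde d_y$. A frozen item retains its last key.

---

**Algorithm 2** Extracting $k$ centers from a weighted set $Z$ of $m>k$ items

1. $L\leftarrow\ln(2m^2/\delta)$, $t_0\leftarrow C_0c^2L$, $Y\leftarrow Z$, $K\leftarrow\emptyset$, $R\leftarrow\emptyset$, $\Theta\leftarrow\infty$.
2. Set $t\leftarrow|Y|+|K|-k$ and compute keys.
3. **If** $|Y|>17t$:
   - Let $Q$ be the $17t$ active items of smallest key, and let $\theta'$ be the largest key in $Q$.
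   - If $\theta'<\Theta$, set $\Theta\leftarrow\theta'$ and $R\leftarrow\mathrm{Pair}(Q,Y)$.
   - Keep only $4t$ pairs of $R$. Freeze all active items outside $Q$ and these pairs. Update $\phi$ and recompute the keys of $Y$.
4. **If** $t\le t_0$, go to step 7.
5. Let $Q$ be the $\lceil t/2\rceil$ active items of smallest key, and let $\theta''$ be the largest key in $Q$. Take $2\lceil t/20\rceil$ pairs, from $\mathrm{Pair}(Q,Y)$ if $\theta''\le\Theta$ and from $R$ otherwise.
6. Exchange on these pairs. Drop from $R$ every pair that meets one of them. Go to step 2.
7. Choose a set $E$ of $t$ active items as described below. **Output** $S=K\cup(Y\setminus E)$.

---

In step 7, if $K=\emptyset$ we apply Fact 1 to $Y$ with $k$ centers. Otherwise we apply it to $Y\cup\{\bot\}$ with $|Y|-t+1$ centers, using shortest-path distances for the edge lengths $d(y,z)$ and $d(y,\bot)=\phi_y$. We make $\bot$ so heavy that a $10$-approximation must have a center at distance zero from it, and we take that center to be $\bot$. In both cases, $E$ is the set of unchosen items.

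**Theorem 4** (Extraction). *Algorithm 2 uses $O(s(m))$ space and $O(m)+\operatorname{poly}(c\log(m/\delta))$ calls and other operations. It returns $k$ items $S$, and with probability at least $1-\delta$ they satisfy $\mathsf{COST}(Z,S)=O(c)\cdot\mathsf{OPT}(Z)$.*

*Proof of Theorem 1.* Run Algorithm 1 with failure probability $\delta/2$. On request, run Algorithm 2 on a copy of the summary, also with failure probability $\delta/2$. A summary with at most $k$ items is returned as it is, with repetitions if needed. Theorems 3 and 4 give the resource bounds and
$$\mathsf{COST}(P,S)\le O(c)\cdot\mathsf{OPT}(Z)+6\,\mathsf{OPT}(P)=O(c)\cdot\mathsf{OPT}(P).\qquad∎$$

## 5 A Lower Bound

The argument adapts the usual distance-query lower bounds (Guha et al., 2000; Mettu and Plaxton, 2004).

*Proof of Theorem 2.* Let $\mathcal X=\{1,\dots,k+1\}$, with $n/(k+1)$ input points at each location. One uniformly random pair of locations is at distance $1$, and all other pairs are at distance $c$. Then $\mathsf{OPT}=n/(k+1)$. A solution that omits a location outside the special pair costs at least $c\cdot\mathsf{OPT}$.

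The oracle returns the query's own location if it is stored, and the smallest stored location otherwise. This is a valid $c$-ANN oracle. Each query reveals the distance of one pair, whose identity is determined by the calls made so far.

Fix a deterministic algorithm with at most $T$ queries, and consider its run when every nonzero answer equals $c$. This run examines at most $T$ pairs and omits some location $x$. Unless the special pair is examined or contains $x$, the actual run is identical and fails. The success probability is therefore at most $(T+k)/\binom{k+1}{2}$. By averaging, the same holds for randomized algorithms. Success probability $1/2$ forces $T\ge k(k-3)/4$. ∎

## 6 Conclusion

A linear number of ANN calls suffices for $k$-median with exactly $k$ centers, even on a stream, and the best factor obtainable with that many calls is $\Theta(c)$. Our proofs use the exact triangle inequality, so they do not cover the extension to $k$-means in Ullah et al. (2023). The constants are large and we have not optimized them. It remains open whether the $k$ centers can be maintained explicitly with $O(1)$ calls per arrival.

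## References

- V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.
- S. Bhattacharya, M. Costa, E. Farokhnejad, S. Jiang, Y. Jin, J. Lou. Fully dynamic Euclidean $k$-means. Preprint, 2025.
- S. Bhattacharya, G. Goranci, S. Jiang, Y. Qian, Y. Zhang. Dynamic facility location in high dimensional Euclidean spaces. *ICML*, 2024.
- V. Braverman, A. Meyerson, R. Ostrovsky, A. Roytman, M. Shindler, B. Tagiku. Streaming $k$-means on well-clusterable data. *SODA*, 2011.
- M. Charikar, L. O'Callaghan, R. Panigrahy. Better streaming algorithms for clustering problems. *STOC*, 2003.
- M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric $k$-median problem. *Inf. Process. Lett.*, 2006.
- V. Cohen-Addad, A. Feldmann, D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM*, 2021.
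- V. Cohen-Addad, L. Wang, D. Woodruff, S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.
- R. Cole, L.-A. Gottlieb. Searching dynamic point sets in spaces with bounded doubling dimension. *STOC*, 2006.
- J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
- N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.
- M. Dupré la Tour, D. Saulpic. Almost-linear time approximation algorithm to Euclidean $k$-median and $k$-means. arXiv:2407.11217, 2024.
- A. Goel, P. Indyk, K. Varadarajan. Reductions among high dimensional proximity problems. *SODA*, 2001.
- A. Grafström, N. Lundström, L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics*, 2012.
- S. Guha, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams. *FOCS*, 2000.
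- S. Jiang, Y. Jin, J. Lou, P. Lu. Local search for clustering in almost-linear time. arXiv:2504.03513, 2025.
- H. Lang. Online facility location on semi-random streams. arXiv:1711.09384, 2017.
- R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.
- A. Meyerson. Online facility location. *FOCS*, 2001.
- A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.
- M. Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. *SIAM J. Comput.*, 2004.
- E. Ullah, H. Lang, R. Arora, V. Braverman. Clustering using approximate nearest neighbour oracles. *TMLR*, 2023.

## A Additional Preliminaries

*Proof of Lemma 1.* Insert $A$ into an instance. Go through $Y$ in order, querying each item before inserting it, and skipping queries to an empty instance. Repeat with a new instance in the reverse order, and keep the nearer answer for each item. ∎

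*Proof of Lemma 2.* Scan $Q$, and pair $y$ with $\pi(y)$ whenever $\pi(y)\in Y$ and both are unpaired. Then group the unpaired items of $Q$ by target, and form pairs inside each group. Suppose $M$ pairs result. The remaining items of $Q$ have distinct targets, each of which is paired or lies outside $Y$. Hence $|Q|\le2M+2M+J$. ∎

**Notation.** In Appendices B and C we fix an optimal solution $C^*=\{c_i^*\}$ for the input and assign each item to a nearest center. Empty clusters are discarded. Let $W_i$ be the input weight of cluster $i$, and let $r_y=d(y,C^*)$.

We prove the cost bounds with an arbitrary number $\Phi>\mathsf{OPT}$ in place of $\mathsf{OPT}$. The algorithms do not use $\Phi$, so letting $\Phi$ decrease to $\mathsf{OPT}$ gives the stated results, including the case $\mathsf{OPT}=0$.

For $\theta>0$, an item $y$ is *$\theta$-isolated* in a family if all other items are at distance at least $\theta/(cw_y)$ from it. It is *$\theta$-close* if $w_yr_y<\theta/(2c)$. Note that $w_y\tilde d_y\ge\theta$ implies $\theta$-isolation.

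**Lemma 3.** *An item that is $\theta$-isolated and $\theta$-close is strictly nearer to its center than every other item of the family. In particular, each cluster has at most one such item.*

*Proof.* Any other item is at distance at least $\theta/(cw_y)-r_y>r_y$ from that center. ∎

**Lemma 4.** *Let $\epsilon_1,\epsilon_2,\dots$ be fresh uniform signs, and let $\gamma_i$ be determined before $\epsilon_i$ is drawn. Fix $\beta,\kappa>0$. With probability at least $1-e^{-\kappa}$, all partial sums satisfy*
$$\sum_i\epsilon_i\gamma_i\le\beta\sum_i\gamma_i^2+\frac{\kappa}{2\beta}.$$
*In particular, a sum of $M$ terms with $|\gamma_i|\le G$ exceeds $G\sqrt{2M\kappa}$ with probability at most $e^{-\kappa}$.*

*Proof.* Since $\cosh a\le e^{a^2/2}$, the process $\exp(2\beta\sum\epsilon_i\gamma_i-2\beta^2\sum\gamma_i^2)$ is a nonnegative supermartingale. Apply the maximal inequality. For the last claim, optimize $\beta$. ∎

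**Test functions.** Let $\eta>0$, and let $\mathbf p=(p_i)$ be a vector of nonnegative integers with sum $p$. Define
$$g_{\mathbf p}(y)=\max_i\big(p_i\eta/W_i-d(y,c_i^*)\big)^+ .$$
This function is nonnegative and $1$-Lipschitz. An item $y$ of cluster $i$ has $g_{\mathbf p}(y)\ge p_i\eta/W_i-r_y$. Summing over the input gives
$$\sum_{y\text{ in the input}}w_y\,g_{\mathbf p}(y)\ge p\eta-\Phi.\tag{2}$$

## B Summarizing the Stream

Fix the prefix $P$, and set $F=\sqrt{C_0}\,c\Phi/b$. The *size* of a pair in step 5 is its stake times the distance between its items. Let $V$ be the sum of the squared sizes of all pairs exchanged so far.

*Proof of Theorem 3.* We first check the resources. In step 4, Lemma 2 with $J=0$ supplies $b$ pairs, and afterwards $|A|\le4b$. In step 5 we have $|Q|>13b$, and at most $5b$ targets lie outside $Q$. So $2b$ pairs are available and at least $b$ items are deleted. Thus $|Z|\le14b$ after every batch.

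With linear-time selection, a batch takes $O(b)$ calls and other operations. We spread this work over the arrivals of the next batch, keeping a copy of the previous $Z$ until it is done. This gives the worst-case bounds, with at most $2b$ points unprocessed.

For the cost, put $\eta=\Phi/(k+L)$. Lemma 7 below shows that, with probability at least $1-3e^{-L}$,
$$V\le bF^2/10\le\eta\Phi/10.$$
For a fixed $1$-Lipschitz $g$, inequality (1) gives $\sum\gamma_i^2\le2V$. Apply Lemma 4 with $\beta=1/\eta$. Outside an event of probability $e^{-\kappa}$, the bound on $V$ implies
$$P(g)-Z(g)\le\Phi/5+\eta\kappa/2.\tag{3}$$
Taking $g=-d(\cdot,C^*)$ and $\kappa=L$ gives $\mathsf{COST}(Z,C^*)\le2\Phi$.

Next apply (3) to every $g_{\mathbf p}$, with $\kappa=p+k+L$. The failure probabilities sum to at most
$$e^{-L-k}(1-e^{-1})^{-k}\le e^{-L}.$$
Together with (2), this gives $p\eta\le2Z(g_{\mathbf p})+4\Phi$ for all $\mathbf p$.

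Given $S$, choose $p_i=\lfloor W_i\,d(c_i^*,S)/\eta\rfloor$. Then $g_{\mathbf p}\le d(\cdot,S)$, and
$$\mathsf{COST}(P,S)\le\Phi+\sum_iW_i\,d(c_i^*,S)\le\Phi+(p+k)\eta\le2\,\mathsf{COST}(Z,S)+6\Phi.$$
The total failure probability is at most $5e^{-L}=\delta$. ∎

It remains to bound $V$. We begin with the anchors. For every $T>0$, the initial ranks satisfy
$$\min\{1,1/(\sqrt2\,T)\}\le\Pr[\rho_x^0\ge T]\le1/T.$$

**Lemma 5** (Anchors). *With probability at least $1-e^{-L}$, every $x\in P$ satisfies $d(x,A)\le7F/\rho_x^0$ from its insertion until the end of $P$.*

*Proof.* Call $x$ *high* once its rank reaches $T_x=F/(2cr_x)$, where $T_x=\infty$ if $r_x=0$. Let $f_x=1$ once $x$ is high, and $f_x=0$ if $x$ was deleted before becoming high. Otherwise let $f_x=(\rho_x/T_x)^2$, using the initial rank before $x$ arrives.

Condition on the initial ranks, and fix a set $B\subseteq P$. We claim that $\prod_{x\in B}f_x$ is a supermartingale. Only a tie can increase it. If exactly one of the tied anchors is a member of $B$ that is not yet high, the product at most doubles with probability $1/2$ and vanishes otherwise. If both are, it vanishes. This proves the claim.

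The initial values of $f_x$ are independent, with mean at most $\int_0^1(T_x\sqrt a)^{-1}da=2/T_x$. So all of $B$ becomes high with probability at most $\prod_{x\in B}2/T_x$. Moreover,
$$\mu:=\sum_x2/T_x\le4c\Phi/F=4b/\sqrt{C_0}.$$
For $J=\lceil b/2\rceil$, the probability that $J$ points become high is at most $\mu^J/J!\le(e\mu/J)^J\le e^{-L}$. Assume this does not happen.

Suppose a key in the set $Q$ of step 4 exceeded $F$. Then more than $b$ anchors would be $F$-isolated, with ranks as weights. By Lemma 3, all but $k$ of them would be high, a contradiction.

Hence, when an anchor of rank $\rho$ is deleted, its partner is within $2F/\rho$ and survives with rank at least $\sqrt2\rho$. Following partners from $x$ covers a distance of at most $(2F/\rho_x^0)/(1-2^{-1/2})\le7F/\rho^0_x$. ∎

Define
$$D_x=\min_{x'\text{ before }x}\big(d(x,x')+7F/\rho^0_{x'}\big),$$
with $D_x=\infty$ for the first point. On the event of Lemma 5, every pointer of $x$ in step 5 has $\tilde d_x\le cD_x$.

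Call an integer $h$ *open* for $x$ if all of the following hold:

- $r_x<2^h/(32c)$;
- $D_x\ge2^h/(2c)$;
- some optimal center is at distance between $2^{h-1}$ and $2^{h+2}$ from the center of $x$.

Let $\Lambda_x=2^{h+1}$ for the largest open $h$, and let $\Lambda_x=0$ if there is none. This quantity will bound the length of the pairs that join $x$ to another cluster.

**Lemma 6.** *With probability at least $1-e^{-L}$, we have $\sum_x\min\{1,\Lambda_x/F\}\le3520\,c^2(k+L)$.*

*Proof.* Build nested nets of $C^*$. Let $\mathcal N_h=C^*$ for all sufficiently negative $h$, and let $\mathcal N_{h+1}$ be a maximal subset of $\mathcal N_h$ with pairwise distances greater than $2^{h+1}$. Every center is within $2^{h+1}$ of $\mathcal N_h$.

Put $\sigma=\lceil\log_2(64c)\rceil$. If $\Lambda_x=2^{h+1}$, give $x$ the *label* $(h,\nu)$, where $\nu$ is a point of $\mathcal N_{h-\sigma}$ nearest to the center of $x$. Then $d(x,\nu)<2^h/(16c)$.

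We count the labels. By the third condition, $\nu$ has a distinct neighbour $\nu'\in\mathcal N_{h-\sigma}$ within distance $2^{h+3}$. If $\nu\in\mathcal N_{h+4}$, then $\nu'\notin\mathcal N_{h+4}$, and distinct such $\nu$ have distinct $\nu'$. So scale $h$ has at most $2(|\mathcal N_{h-\sigma}|-|\mathcal N_{h+4}|)$ labels. The sum over $h$ telescopes to at most $2(\sigma+4)k\le22ck$.

Call a point $x$ with label $(h,\nu)$ *lucky* if $7F/\rho_x^0\le2^h/(4c)$. A later point $x'$ with the same label would have
$$D_{x'}\le2^h/(8c)+2^h/(4c)<2^h/(2c),$$
which is impossible. So there are at most $22ck$ lucky points.

The label of $x$ depends only on earlier ranks. Given those ranks, $x$ is lucky with some probability $a_x\ge\min\{1,\Lambda_x/F\}/(80c)$. Let $I_x$ indicate that $x$ is lucky. The conditional mean of $e^{-I_x}$ is at most $e^{-a_x/2}$, so $\mathbb E\exp(\sum_x(a_x/2-I_x))\le1$. By Markov's inequality, $\sum_xa_x\le2(22ck+L)$ with probability at least $1-e^{-L}$. Multiplying by $80c$ finishes the proof. ∎

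**Lemma 7** (Variance). *With probability at least $1-3e^{-L}$, we have $V\le bF^2/10$ throughout $P$.*

*Proof.* Let $\lambda_x=\max\{64c\,r_x,\Lambda_x\}$. These values depend only on the input and the initial ranks.

*Every exchanged pair $\{y,z\}$ has an item $x$ with $\lambda_x\ge d(y,z)$, on the event of Lemma 5.* Write $\Delta=d(y,z)$. The claim is clear unless $r_y,r_z<\Delta/(64c)$. In that case choose $h$ with $2^h\le\Delta<2^{h+1}$. By Lemma 2, one item $x$ of the pair has $\Delta\le2\tilde d_x\le2cD_x$. The distance between the centers of $y$ and $z$ differs from $\Delta$ by at most $\Delta/32$. Thus $h$ is open for $x$, and $\Lambda_x>\Delta$.

*A potential function.* Let $X_x$ start at $\min\{1,\lambda_x/F\}$ and follow $w_x\lambda_x/F$ until it first reaches or exceeds $1$. From then on, $x$ is *saturated* and $X_x$ stays fixed. A pair with stake $a$ changes an unsaturated $X_x$ by $\pm\xi$, where $\xi=a\lambda_x/F\le X_x$. So $X_x\in[0,2)$ at all times.

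Let $\Xi$ be the sum of all these $\xi^2$ so far, and let $H$ be the number of saturated points, including deleted ones. The function $\psi(X)=4X-X^2$ is nonnegative on $[0,2]$ and at least $3$ on $[1,2]$. It also satisfies
$$\psi(X\pm\xi)-\psi(X)=\pm(4-2X)\xi-\xi^2.$$
Summing over all changes gives
$$3H+\Xi\le4\sum_x\min\{1,\lambda_x/F\}+\sum_i\epsilon_i\gamma_i .$$
Each coin affects four items, so here $\sum\gamma_i^2\le64\,\Xi$.

Condition on the initial ranks and apply Lemma 4 with $\beta=1/128$ and $\kappa=L$. With probability at least $1-e^{-L}$, the last sum never exceeds $\Xi/2+64L$. Assume this event and those of Lemmas 5 and 6. Then at all times
$$3H+\Xi/2\le256\,b/\sqrt{C_0}+14080\,c^2(k+L)+64L\le b/20.\tag{4}$$

*Induction over batches.* Suppose that all keys in the sets $Q$ of step 5 have so far been at most $F$. Then every pair had size at most $2F$, and both of its items had $v\le F^2$ beforehand. Hence every counter is at most $5F^2$.

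Charge each pair to an item $x$ with $\lambda_x\ge d(y,z)$. If $x$ was unsaturated, the size of the pair is at most $F\xi$. The squared sizes charged to a saturated $x$ sum to at most $v_x$. By (4),
$$V\le F^2(\Xi+5H)\le bF^2/10.$$

Now count the items whose key exceeds $F$ in the next execution of step 5. At most $2V/F^2\le b/5$ of them have $v_y>F^2$. The others are $F$-isolated. Of these, at most $k$ are $F$-close, by Lemma 3. The rest have $w_y\lambda_y\ge32F$ and are saturated, so they number at most $b/60$. The total is less than $b$. All keys in $Q$ are therefore again at most $F$, which completes the induction. ∎

## C Extracting Exactly $k$ Centers

Call the items of $Y\cup K$ *alive*. A pair $\{y,z\}$ is *$\theta$-cheap* if
$$\min\{w_y,w_z\}\cdot\min\{d(y,z),\phi_y+\phi_z\}\le2\theta.$$
The only target outside $Y$ is $\bot$. So if the keys in $Q$ are at most $\theta$, Lemma 2 gives at least $(|Q|-1)/4$ pairs, all $\theta$-cheap. This is at least $4t$ in step 3. It is at least $2\lceil t/20\rceil$ in step 5, where $t>t_0\ge90$.

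An exchange on $2M$ pairs removes at most $4M$ pairs from $R$ and lowers $t$ by at least $M$. The values $\phi_y$ and $\Theta$ never increase. These observations and the definition of keys give three invariants.

- **(I1)** Once $\Theta<\infty$, the reserve contains at least $4t$ disjoint $\Theta$-cheap pairs of active items. Before then, $K=\emptyset$.
- **(I2)** Every frozen item has key at least $\Theta$.
- **(I3)** An item with key at least $\theta$ is $\theta$-isolated among the items alive when that key was computed.

A *round* is an execution of steps 5 and 6. In round $j$, let $t_j$ be the surplus and let $\theta_j=\min\{\theta'',\Theta\}$. The pairs of that round are $\theta_j$-cheap. After step 3 we always have $|Y|\le25t$, and each round lowers the surplus to a positive value of at most $0.95\,t_j$.

A function $g$ is *tame* in a round if $|g(y)-g(z)|\le\min\{d(y,z),\phi_y+\phi_z\}$ for each pair of that round. In particular, a nonnegative $1$-Lipschitz function is tame if $g(y)\le d(y,K)$ for all active $y$.

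For a tame function, the coefficients in (1) are at most $4\theta_j$. Suppose such a function is chosen before the coins of round $j$. By Lemma 4, its weighted sum falls by more than
$$4\theta_j\sqrt{2t_j\kappa}\tag{5}$$
with probability at most $e^{-\kappa}$. The same bound holds for a rise.

Finally, define a potential $\Psi$. An active item contributes $w_y\,d(y,C^*\cup K)$. A frozen item contributes the value it had just before it was frozen. Initially $\Psi\le\Phi$, and freezing never increases $\Psi$.

*Proof of Theorem 4.* The first pass through the loop takes $O(m)$ calls and operations. The pass after round $j$ takes $O(t_j)$, so the loop takes $O(m)$ in total. Step 7 involves at most $25t_0$ items and takes $\operatorname{poly}(t_0)$ calls and operations. It needs only linear space: we store the shortest-path distances to $\bot$ and recompute the other distances when needed.

Lemmas 8 and 9 below show that, with probability at least $1-me^{-L}$,
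$$\Psi\le2\Phi\text{ throughout},\qquad\theta_jt_j\le8c\Phi\text{ for all }j,\qquad\sum_{y\in E}w_y\,d(y,S)\le120\,c\Phi.\tag{6}$$

**Step 1: a union bound.** Consider the values $\eta=2^ac\Phi/m$ for integers $0\le a\le\log_2m$. Call an item of cluster $i$ *heavy* if its weight is at least $W_i/(2c)$, and *light* otherwise.

Just before the coins of round $j$, let $J_j(\eta)$ be the set of clusters that either contain an active item or contain no frozen, heavy, $\eta$-close item. Apply (5) to every $g_{\mathbf p}$ that is tame in this round and has $\mathbf p\ne0$ supported on $J_j(\eta)$, with
$$\kappa=L+p+\ln\binom{|J_j(\eta)|+p}{p}.\tag{7}$$
This family is determined before the coins are tossed. For each $j$ and $\eta$, the failure probabilities sum to at most $e^{-L}\sum_{p\ge1}e^{-p}\le e^{-L}$.

There are at most $m$ rounds and at most $m$ values of $\eta$. So all these bounds and (6) hold together with probability at least $1-2m^2e^{-L}=1-\delta$. The rest of the proof is deterministic.

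**Step 2: the critical round.** Let $F=\max_j\theta_j$, with $F=0$ if there are no rounds. Suppose first that $F\le c\Phi/m$. The function $d(\cdot,S)$ is tame in every round, because $K\subseteq S$. At most $m$ coins are tossed, so $\mathsf{COST}(Z,S)\le120c\Phi+4Fm\le124c\Phi$.

Otherwise, let $j^*$ be a round with $\theta_{j^*}=F$. By (6) we have $F\le c\Phi$, so some $\eta$ from Step 1 satisfies $\eta\le F<2\eta$. Put $N=c\Phi/\eta$. Then $t_0<t_{j^*}\le8N$, and hence $L\le N$.

A *marker* is an item with the following properties:

- in round $j^*$ it is $\eta$-close and has key at least $\eta$;
- it is in no exchanged pair from round $j^*$ onwards;
- it is not in $E$.

Markers belong to $S$, and their weights do not change from round $j^*$ onwards. Each cluster has at most one marker, by Lemma 3.

By Lemma 8, all but $4N$ clusters have an item with the first property. At most $4t_{j^*}\le32N$ items violate one of the other two, since an exchange involves at most four items per deletion. Thus at most $36N$ clusters have no marker.

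By (I3), a marker $z$ satisfies
$$d(y,z)\ge\eta/(cw_z)\tag{8}$$
for every other item $y$ that is alive at the end, or at any time when $z$ is frozen. In particular, $z$ contributes exactly $w_zr_z$ to the final value of $\Psi$.

**Step 3: a test function for the output.** Define a radius $B_i$ for each cluster.

- If the cluster has a heavy marker $z$, let $B_i=0$. Here $W_i\,d(c_i^*,S)\le2c\,w_zr_z$, and these terms sum to at most $2c\Psi\le4c\Phi$.
- If it has a light marker $z$, let $B_i=\eta/(2cw_z)$. Then $B_i>\eta/W_i$ and $d(c_i^*,S)\le r_z<B_i$. By (8), every other item alive at the end is farther than $B_i$ from $c_i^*$.
- If it has no marker, let $B_i=d(c_i^*,S)$.

Set $p_i=\lfloor W_iB_i/\eta\rfloor$ and $g=g_{\mathbf p}$. A cluster with a light marker has $p_i\ge1$, so there are at most $p$ such clusters. Therefore
$$\mathsf{COST}(Z,S)\le\Phi+\sum_iW_i\,d(c_i^*,S)\le5c\Phi+(2p+36N)\eta.\tag{9}$$
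Since $N\eta=c\Phi$, it suffices to prove $p=O(N)$. We may assume $p\ge1$.

Let $z\in S$. The $i$th term in the definition of $g$ vanishes at $z$ unless $z$ is the light marker of cluster $i$. Suppose now that $y\in E$, or that $y$ is active while $z$ is frozen. We claim that $g(y)\le d(y,z)$. A term that vanishes at $z$ obeys this bound because it is $1$-Lipschitz. The remaining term, if there is one, is at most $B_i$, while (8) gives $d(y,z)\ge2B_i$.

It follows that $g$ is tame in every round, and that $g(y)\le d(y,S)$ for $y\in E$. A light marker $z$ of cluster $i$ has $w_zg(z)\le w_zp_i\eta/W_i\le p_i\eta/2$. So the weighted set $Z'$ of items alive at step 7 satisfies
$$Z'(g)\le p\eta/2+120\,c\Phi.\tag{10}$$

**Step 4: the union bound covers $g$.** Suppose $i\notin J_j(\eta)$. Then cluster $i$ has a frozen, heavy, $\eta$-close item. This item belongs to $S$ and is at distance less than $\eta/W_i$ from $c_i^*$. That rules out a light marker. If the cluster has no marker, it gives $B_i<\eta/W_i$. In every case $p_i=0$, so $\mathbf p$ is supported on $J_j(\eta)$.

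A cluster with a heavy marker and no active item is not in $J_j(\eta)$, since its marker is already frozen. Hence
$$|J_j(\eta)|\le25t_j+p+36N.$$

**Step 5: summing over rounds.** Put $x_j=t_j/N$. We use $L\le N$ and
$$\ln\binom{J+p}{p}\le p+p\ln(1+J/p)\le p+\sqrt{pJ}.$$
These show that the value in (7) is $O((p+N)\sqrt{1+x_j})$. By (6) and the choice of $\eta$, we also have $\theta_j\le\eta\min\{2,8/x_j\}$. By (5), round $j$ therefore lowers the weighted sum of $g$ by at most
$$O\Big(\eta\sqrt{N(p+N)}\cdot\min\{x_j^{1/2},x_j^{-1/4}\}\Big).$$
The $x_j$ decrease geometrically, so the minima sum to $O(1)$. Combining this with (2) and (10) gives
$$p\eta-\Phi\le Z(g)\le p\eta/2+120\,c\Phi+O\big(\eta\sqrt{N(p+N)}\big).$$
Thus $p\le242N+O(\sqrt{N(p+N)})$, which implies $p=O(N)$. The theorem follows from (9). ∎

We now prove the two lemmas behind (6).

**Lemma 8.** *With probability at least $1-me^{-L}$, we have $\Psi\le2\Phi$ throughout. In that case every round satisfies $\theta_jt_j\le8c\Phi$. Moreover, for $0<\theta\le\theta_j$, all but at most $4c\Phi/\theta$ clusters contain a $\theta$-close item with key at least $\theta$ before the exchange of round $j$.*

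*Proof.* Fix $0<\theta\le\theta_j$. By (I2) and the choice of $\theta''$, at least $k+t_j/2$ alive items have key at least $\theta$. By (I3), each of these that is not $\theta$-close contributes at least $\theta/(2c)$ to $\Psi$. So at least $k+t_j/2-2c\Psi/\theta$ of them are $\theta$-close.

By Lemma 3, these items lie in distinct clusters. Hence $\theta_jt_j\le4c\Psi$, and at most $2c\Psi/\theta$ clusters contain no such item.

The function $d(\cdot,C^*\cup K)$ is tame. By (5), except with probability $e^{-L}$, round $j$ multiplies $\Psi$ by at most $1+16c\sqrt{2L/t_j}$. The $t_j$ decrease geometrically and exceed $C_0c^2L$. For large $C_0$, the product of these factors is at most $2$. ∎

**Lemma 9.** *If $\Psi\le2\Phi$ at step 7, then $\sum_{y\in E}w_y\,d(y,S)\le120\,c\Phi$.*

*Proof.* In the instance solved in step 7, the cost of an unchosen item $y$ is at least $w_y\,d(y,S)$. By Fact 1, it therefore suffices to find $t$ active items $E'$ with
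$$\sum_{y\in E'}w_y\min\{\phi_y,d(y,Y\setminus E')\}\le12\,c\Phi.$$

For each optimal center, choose a nearest alive item as its *leader*. At least $t$ alive items are not leaders. Let $E_0$ consist of the active non-leaders, or of $t$ of them if there are more.

Each $y\in E_0$ is within $2r_y$ of the leader of its center. As long as that leader is not in $E'$,
$$\min\{\phi_y,d(y,Y\setminus E')\}\le2c\cdot d(y,C^*\cup K).$$
So the items of $E_0$ contribute at most $2c\Psi$.

Suppose $a=t-|E_0|$ is positive. Then at least $a$ frozen items are not leaders. If $\Theta>0$, none of them is $\Theta$-close, by (I2), (I3) and Lemma 3. Each therefore contributes at least $\Theta/(2c)$ to $\Psi$. This gives $a\Theta\le2c\Psi$, which also holds when $\Theta=0$.

By (I1), at least $2t$ reserve pairs avoid both $E_0$ and the leaders used above. Choose $a$ of these pairs and add their lighter items to $E_0$, obtaining $E'$. Their partners remain outside $E'$, so each added item contributes at most $2\Theta$. The total is at most $2c\Psi+2a\Theta\le6c\Psi\le12\,c\Phi$. ∎
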